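# Convex Federated Learning with a Hyperbolic Regularizer: Nearly Orthogonal Updates Give a Sharp Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMRUR ties local models to the global model through a squared Lorentzian distance, and it regards nearly orthogonal client updates as a cause of slow convergence. We show that when the models are themselves points of hyperbolic space, these two ingredients together produce linear convergence. We study the Lorentz-regularized federated objective with exact local solves and arbitrary closed geodesically convex losses, assuming neither smoothness nor strong convexity.

The lengths and angles of the client updates at the optimum define a number $q\in[0,1)$, which is positive exactly when the updates are not collinear. If $q>0$, proximal steps with centroid aggregation come within distance $\epsilon$ of the optimum in $O((D+\log(1/\epsilon))/q)$ rounds from initial distance $D$. After a burn-in, a self-tuning splitting step improves the factor per round to $(1-\sqrt q)/(1+\sqrt q)$. Among span algorithms with unlimited local computation, this factor is minimax optimal in the limit of many clients. For many nearly orthogonal updates of length $\ell$, it tends to $e^{-2\ell}$. For the Euclidean analogue, with updates of the same lengths and angles, no span algorithm has a dimension-free linear rate.

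## 1 Introduction

In federated learning (FL), clients with different data pull a shared model in different directions. Late in training these directions are almost orthogonal [5], so their average is much shorter than any one of them. An, Shen, Hu and Luo [1] propose two remedies in FedMRUR. One penalizes the disagreement between local and global models in hyperbolic space. The other uses the lengths of the client updates to enlarge the server step.

Their analysis uses only the smoothness of the penalty, and it gives the same order $1/\sqrt{SKT}$ as Euclidean methods. It therefore leaves open the question behind the method: can a hyperbolic penalty achieve something that a Euclidean penalty cannot?

We answer this for convex losses of hyperbolic parameters. A Euclidean penalty is unchanged when all models are translated together, so it cannot remove a flat direction of the losses. In hyperbolic space, the models can be translated in parallel at no second-order cost only if they lie on one geodesic. Non-collinear disagreement therefore makes the problem strongly convex near its optimum. Long, nearly orthogonal updates are the most favorable case.

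Our contributions are as follows. They concern the regularized objective (1) with closed geodesically convex losses and exact local solves.

- **Global linear convergence.** If the optimal updates are not collinear, proximal steps with centroid aggregation converge linearly from every starting point. The bound depends only on $q$ and the initial distance (Theorems 1 and 2).
- **The optimal rate.** After a burn-in, a splitting method tuned by the observed updates contracts by $(1-\sqrt q)/(1+\sqrt q)$ per round (Theorem 3). A lower bound for span algorithms matches this factor as the number of clients grows (Theorem 4 and Corollary 5).
- **An exponential separation.** In Euclidean space, with the same update lengths and angles, span algorithms need $\Omega(\epsilon^{-1/2})$ rounds for objective error $\epsilon$ in high dimension (Proposition 6). In hyperbolic space, $O(\log(1/\epsilon))$ rounds suffice.
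- **Partial participation.** With $S$ sampled clients per round and non-collinear optimal updates, the expected objective error is $O(1/(ST)+1/T^2)$ (Corollary 7).

## 2 Related Work

**Model consistency.** Euclidean proximal penalties underlie FedProx [18] and personalized FL [9, 13]. The linear rates and matching lower bounds of [13] assume strongly convex losses. Federated methods on manifolds [17] and in hyperbolic space [19, 23] have also been proposed. I know of no earlier linear rate for them under convexity alone.

**Curvature and complexity.** The standard upper bounds for geodesically convex optimization worsen with negative curvature [25]. Lower bounds show that this is necessary [7, 12], and they were recently made tight for Lipschitz objectives [6, 24]. Those results concern a single black-box function. Faster rates in hyperbolic space are known for the smaller class of horospherically convex functions [8]. Criscitiello and Boumal [7, Proposition 55] also observe that a $C^3$ convex function on hyperbolic space has nonzero Hessian wherever it has nonzero gradient.

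**Rigidity in negative curvature.** The geometric principle used here is classical. Hartman [14] proved that a harmonic map into a negatively curved space is unique in its homotopy class unless its image lies in a geodesic. Besson, Courtois and Gallot [4] exploit the contraction of barycenters of spread-out measures.

The closest algorithmic work is by Gaster, Loustau and Monsaingeon [10]. They prove strong convexity of a discrete harmonic energy for equivariant maps of surfaces, and deduce exponential convergence of heat-flow and center-of-mass iterations. Our problem places an arbitrary unknown convex loss at each leaf of a star, and we determine its optimal convergence factor.

**Aggregation scheme.** The Lorentzian centroid appears in [16], and resolvents built from hyperbolic functions of the distance appear in [15]. Our acceleration adapts Peaceman–Rachford splitting [20], whose sharp Euclidean rate is in [11] and whose federated form is FedSplit [22]. Our lower bound adapts Nesterov's chain [21], divided among clients as in Arjevani and Shamir [2].

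## 3 Methodology

### 3.1 Problem setup

**Notations.** Let $\langle a,b\rangle=-a_0b_0+\sum_{i=1}^d a_ib_i$ on $\mathbb R^{d+1}$, with $d\ge2$. Hyperbolic space is $\mathbb H=\{x:\langle x,x\rangle=-1,\ x_0>0\}$, and $\cosh\operatorname{dist}(x,y)=-\langle x,y\rangle$. The tangent space $T_x=x^\perp$ has norm $|\cdot|$, and $\Pi_xa=a+\langle a,x\rangle x$ is the projection onto it. Convexity on $\mathbb H$ means geodesic convexity.

We write $\mathbb E_p$ for the average over the $P$ clients and $\bar y=\mathbb E_py_p$. The *centroid* of $y=(y_1,\dots,y_P)$ is
$$\operatorname{cen}(y)=\bar y/h(y),\qquad h(y)=\sqrt{-\langle\bar y,\bar y\rangle}=\min_{x\in\mathbb H}\mathbb E_p\cosh\operatorname{dist}(x,y_p).$$

With the squared Lorentzian distance $\|x-y\|_{\mathcal L}^2=2\cosh\operatorname{dist}(x,y)-2$, the problem is
$$\min_{x\in\mathbb H}\ \Phi(x)=\mathbb E_pF_p(x),\qquad F_p(x)=\min_{y\in\mathbb H}\Big\{f_p(y)+\frac\gamma2\|x-y\|_{\mathcal L}^2\Big\}.\tag{1}$$
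Rescaling the losses, we take $\gamma=1$. Let $y_p(x)$ be the inner minimizer. At an optimum of (1), the global model is the centroid of the local ones.

This is the intrinsic form of objective (2) in [1], with two differences. We penalize the squared Lorentzian distance itself, which is the first-order term of the exponential used there. We also optimize directly over hyperbolic points, as for embeddings or prototypes.

**The spread of the updates.** For a configuration $(x;y)$, put $\ell_p=\operatorname{dist}(x,y_p)$ and $c_p=\cosh\ell_p$. For a unit vector $w\in T_x$, let $\theta_p(w)$ be the angle between $w$ and the update $\log_xy_p$. Define
$$m(x;y)=\min_{|w|=1}\mathbb E_p\frac{\sinh^2\ell_p\,\sin^2\theta_p(w)}{c_p},\qquad q(x;y)=\frac{m(x;y)}{\mathbb E_pc_p}.\tag{2}$$
We call $q$ the *spread*. It satisfies $0\le q\le\tanh^2(\max_p\ell_p)$, and it vanishes exactly when $x,y_1,\dots,y_P$ lie on one geodesic.

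If all updates have length $\ell$ and unit directions $u_p$, then
$$q=(1-\chi)\tanh^2\ell,\qquad \chi=\|\mathbb E_pu_pu_p^\top\|\le\frac1P+\max_{p\ne p'}|\langle u_p,u_{p'}\rangle|.\tag{3}$$
So $\chi$ is small for many nearly orthogonal updates.

### 3.2 The algorithm

For a configuration $y$, set $x=\operatorname{cen}(y)$ and define an operator on $\prod_pT_{y_p}$ by
$$(\mathcal H\xi)_p=c_p\xi_p-\frac{1}{h(y)}\Pi_{y_p}\Pi_x\bar\xi.\tag{4}$$
It is the Hessian of $h$ (Lemma 10). The server can form it from the uploaded points.

**Algorithm 1.** The inputs are $x^0$ and a switching time $T_0\in\{1,2,\dots,\infty\}$. Set $a_p=x^0$ for all $p$. For $t=1,2,\dots$:

1. Client $p$ receives $a_p$ and uploads
$$y_p=\arg\min\{f_p(y)-\langle a_p,y\rangle:\ y\in\mathbb H,\ \langle a_p,y\rangle\le0\}.$$
2. The server sets $x^t=\operatorname{cen}(y)$.
3. If $t<T_0$, it sets $a_p=x^t$.
4. If $t\ge T_0$, it computes $v_p=\Pi_{y_p}a_p$ and $\omega_p=\sqrt{q(x^t;y)}\,c_p$. It then solves for $\delta\in\prod_pT_{y_p}$ and updates $a_p$ by
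$$\omega_p\delta_p+(\mathcal H\delta)_p=\Pi_{y_p}x^t-v_p,\qquad a_p=v_p+\omega_p(y_p+2\delta_p).$$

Each client receives one vector and sends one vector per round. Step 1 is a convex problem. When $a_p\in\mathbb H$, its constraint is vacuous and it returns $y_p(a_p)$. The first phase is thus FedProx with the Lorentzian penalty and centroid. In the second phase, the lengths and angles of the updates determine the acceleration.

## 4 Convergence Analysis

All proofs are in the Appendix.

**Assumption 1.** Each $f_p:\mathbb H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.

**Assumption 2.** $\Phi$ has a minimizer $x^*$, and the spread $q=q(x^*;y_1(x^*),\dots,y_P(x^*))$ is positive.

Assumption 1 allows nonsmooth losses and hard constraints. Assumption 2 concerns the optimum only. We write $D$ for an upper bound on $\operatorname{dist}(x^0,x^*)$, and $\bar\ell$ for an upper bound on the optimal update lengths.

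**Proof sketch.** Monotonicity of $\partial f_p$ limits how fast $y_p(x)$ can follow $x$. In negative curvature it cannot keep up in directions transverse to the update, which gives $F_p$ a positive transverse second derivative. Averaging over non-collinear updates covers every direction.

For acceleration, we show that $\mathcal H$ has condition number at most $1/q$ in a suitable metric. Near the optimum, the client step is then a nonexpansive reflection and the server step is a contraction, up to second-order errors.

### 4.1 Upper bounds

**Theorem 1 (growth and a certificate).** Under Assumption 1, $\Phi$ is convex and $C^1$. Fix $x\in\mathbb H$ and let $m=m(x;y_1(x),\dots,y_P(x))$. Along any unit-speed geodesic from $x$, the restriction $\varphi$ of $\Phi$ satisfies
$$\varphi'(r)-\varphi'(0)\ge\frac m3\min\{r,1/4\}\qquad(r\ge0).\tag{5}$$
If $|\nabla\Phi(x)|<m/12$, then $\Phi$ has a minimizer, and every minimizer lies within distance $3|\nabla\Phi(x)|/m$ of $x$.

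In particular, $x^*$ is unique under Assumption 2. The server can evaluate the certificate after one round, because $\nabla\Phi(x)=-\Pi_x\mathbb E_py_p(x)$.

**Theorem 2 (global linear convergence).** Under Assumptions 1 and 2, run Algorithm 1 with $T_0=\infty$. Then $r_t=\operatorname{dist}(x^t,x^*)$ satisfies
$$r_{t+1}\le r_t-\frac q{13}\min\{r_t,1/4\}.$$
Hence $O((D+\log(1/\epsilon))/q)$ rounds give $r_t\le\epsilon$ for $\epsilon\le1/4$, with an absolute constant. Moreover, $\Phi(x^t)-\Phi(x^*)\le\frac12e^{r_t}r_t^2\cosh\bar\ell$.

Define
$$\varrho(q)=\frac{1-\sqrt q}{1+\sqrt q},\qquad\text{so that}\quad\varrho(\tanh^2\ell)=e^{-2\ell}.$$

**Theorem 3 (acceleration).** Let Assumptions 1 and 2 hold with $q\ge q_0>0$. There is a constant $K$, depending only on $P$, $q_0$ and $\bar\ell$, with the following property. If $T_0\ge K+52D/q_0$, then every step of Algorithm 1 is well defined and
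$$\operatorname{dist}(x^t,x^*)\le K\varrho(q)^{\,t-T_0}\qquad(t\ge T_0).$$

**Remark 1.** Given a horizon $T$, the choice $T_0=\lceil\sqrt T\rceil$ uses no problem parameter. It gives error at most $\varrho(q)^{T-o(T)}$ as $T\to\infty$.

### 4.2 Lower bounds

We use the hyperbolic version of the model in [2]. In a **span algorithm**, each party holds a linear subspace $E\subseteq\mathbb R^{d+1}$, initially spanned by $x^0$. Within a round, client $p$ may enlarge its subspace any finite number of times in two ways:

- It may add $y\in\mathbb H$ and $v\in\partial f_p(y)$, provided $v+\omega y\in E$ for some $\omega>0$.
- It may add the least-norm subgradient of $f_p$ at a point of $E\cap\mathbb H$.

At the end of the round, all subspaces are pooled. The output is any point of the pooled subspace in $\mathbb H$.

This model includes local gradient and proximal steps, momentum, control variates and normalized aggregation. It also includes Algorithm 1 in the setting of Theorems 2 and 3.

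**Theorem 4.** Fix $\ell>0$ and an even $P\ge4$. For every sufficiently large $T$, there is an instance in dimension $T+P-1$ that satisfies Assumptions 1 and 2 and has
$$\operatorname{dist}(x^0,x^*)\le1,\qquad \ell_p=\ell+O(1/T),\qquad q=\frac{P-3}{P-2}\tanh^2\ell+O(1/T).$$
On this instance, the output of every $T$-round span algorithm is at distance $\Omega(T^{-1}e^{-2\ell T})$ from $x^*$. The constants depend only on $\ell$ and $P$.

**Corollary 5 (the minimax factor).** Fix $q_0$ and $\bar\ell$ with $0<q_0<\tanh^2\bar\ell$. Consider all $P$-client instances, in any dimension, that satisfy Assumptions 1 and 2 with $q\ge q_0$, $\ell_p\le\bar\ell$ and $D=1$. Let $\mathcal E_T$ be the minimax distance to $x^*$ of $T$-round span algorithms over this class. For all sufficiently large even $P$,
$$\varrho\Big(\frac{P-2}{P-3}\,q_0\Big)\le\liminf_{T\to\infty}\mathcal E_T^{1/T}\le\limsup_{T\to\infty}\mathcal E_T^{1/T}\le\varrho(q_0).$$
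The two ends agree as $P\to\infty$.

**Remark 2.** By (3), for many nearly orthogonal updates of length $\ell$ the optimal factor tends to $e^{-2\ell}$. The drift of the clients is the exponent of convergence. One can interpret this geometrically: a transverse perturbation decays by $e^{-\ell}$ along an edge of length $\ell$, and one round crosses each edge twice.

For comparison, replace $\mathbb H$ by $\mathbb R^d$ and the penalty by $\frac12|x-y|^2$. Define span algorithms in the same way, starting from $x^0=0$.

**Proposition 6 (Euclidean space).** For every $\ell>0$, even $P\ge4$ and $T\ge1$, there is a convex Euclidean instance in dimension $2T+P-2$ with a unique minimizer and $|x^*|=1$. Its optimal updates have length $\ell$ and $\chi=1/(P-2)$. The output $x$ of every $T$-round span algorithm satisfies
$$|x-x^*|\ge\frac1{\sqrt2},\qquad\Phi(x)-\Phi(x^*)\ge\frac1{16T(T+1)}.$$

### 4.3 Partial participation and nonconvex losses

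**Corollary 7.** Let Assumptions 1 and 2 hold with $q\ge q_0$ and $D\ge1$. Suppose each round samples $S$ clients independently and uniformly. Projected stochastic gradient descent on $\Phi$, with step sizes depending on $q_0$, $\bar\ell$ and $D$, achieves
$$\mathbb E[\Phi(x^T)-\Phi(x^*)]=O\Big(\frac1{ST}+\frac1{T^2}\Big).$$
The constant depends only on $q_0$, $\bar\ell$ and $D$.

**Remark 3.** The penalty also absorbs some nonconvexity. Suppose the losses are $C^2$ with Hessians at least $-\rho$. By Lemma 10, the joint objective $\mathbb E_pf_p(y_p)+h(y)$ has positive definite Hessian at every configuration with
$$\rho<q(\operatorname{cen}(y);y)\min_pc_p.$$
Every stationary point in this region is therefore a strict local minimum.

## 5 Conclusion

For convex losses on hyperbolic space, the Lorentzian penalty turns non-collinear client disagreement into linear convergence. A Euclidean penalty gives no such guarantee. The optimal factor is determined by the lengths and angles of the updates, which the server observes anyway.

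**Limitations.** The results concern the regularized objective (1), not the unregularized average loss. They give no guarantee for FedMRUR on neural networks, and this paper contains no experiments. Local problems are solved exactly, and the accelerated rate requires a burn-in. The lower bounds apply to span algorithms in dimension growing with $T$. For fixed $P$, Corollary 5 leaves a gap of order $1/P$.

## References

[1] X. An, L. Shen, H. Hu, Y. Luo. Federated learning with manifold regularization and normalized update reaggregation. NeurIPS, 2023.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[3] M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, 2014.

[4] G. Besson, G. Courtois, S. Gallot. Entropies et rigidités des espaces localement symétriques de courbure strictement négative. GAFA, 1995.

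[5] Z. Charles et al. On large-cohort training for federated learning. NeurIPS, 2021.

[6] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.

[7] C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT, 2023.

[8] C. Criscitiello, J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I. arXiv:2505.16970.

[9] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[10] J. Gaster, B. Loustau, L. Monsaingeon. Computing discrete equivariant harmonic maps. arXiv:1810.11932.

[11] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 2017.

[12] L. Hamilton, A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.

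[13] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[14] P. Hartman. On homotopic harmonic maps. Canad. J. Math., 1967.

[15] T. Kajimura, Y. Kimura. Resolvents of convex functions in complete geodesic metric spaces with negative curvature. J. Fixed Point Theory Appl., 2019.

[16] M. Law, R. Liao, J. Snell, R. Zemel. Lorentzian distance learning for hyperbolic representations. ICML, 2019.

[17] J. Li, S. Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668.

[18] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[19] X. Liao et al. HyperFed: Hyperbolic prototypes exploration with consistent aggregation for non-IID data in federated learning. arXiv:2307.14384.

[20] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

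[21] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[22] R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

[23] S. Prakash et al. Federated classification in hyperbolic spaces via secure aggregation of convex hulls. arXiv:2308.06895.

[24] W. Wu et al. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.

[25] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT, 2016.

## Appendix A: Proofs for the Convergence Analysis

### A.1 Preliminary lemmas

Unit-speed geodesics satisfy $\ddot x=x$. Hence $y\mapsto-\langle a,y\rangle$ has gradient $-\Pi_ya$ and Hessian $-\langle a,y\rangle\,\mathrm{Id}$. Also $\log_xy=(r/\sinh r)\Pi_xy$, where $r=\operatorname{dist}(x,y)$.

We often use $|\Pi_xa|^2=\langle a,a\rangle+\langle a,x\rangle^2$. For $w\in T_y$, this identity and the Cauchy–Schwarz inequality in $T_y$ give
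$$|\Pi_xw|^2\le|w|^2(1+|\Pi_yx|^2)=|w|^2\cosh^2\operatorname{dist}(x,y).\tag{6}$$

A vector $v\in T_y$ belongs to $\partial f(y)$ if $f(z)\ge f(y)+\langle v,\log_yz\rangle$ for all $z$. Adding two such inequalities gives
$$\langle v-v',y-y'\rangle\ge0\qquad\text{for }v\in\partial f(y),\ v'\in\partial f(y').\tag{7}$$
If $y$ is a local minimizer of $f-\langle a,\cdot\rangle$, then $\Pi_ya\in\partial f(y)$. To see this, take difference quotients along a geodesic from $y$ and use convexity of $f$.

In the next two lemmas we drop the client index.

**Lemma 8.** The map $x\mapsto y(x)$ is well defined and locally Lipschitz, and $\nabla F(x)=-\Pi_xy(x)$. For two pairs $(x,y)$ and $(x',y')$ on its graph, with $c=-\langle x,y\rangle$ and $c'=-\langle x',y'\rangle$,
$$\frac{c+c'}2\|y-y'\|_{\mathcal L}^2\le\langle x-x',y-y'\rangle.\tag{8}$$

*Proof.* A proper lower semicontinuous convex function is bounded below by $-A-B\operatorname{dist}(\cdot,x^0)$ for some constants $A,B$ [3, Section 2.2]. The penalty is superlinear and strongly convex. So $y(x)$ exists, is unique, and is locally bounded in $x$.

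Optimality gives $x-cy\in\partial f(y)$. Substitute this into (7) and use
$$\langle cy-c'y',y-y'\rangle=\tfrac12(c+c')\|y-y'\|_{\mathcal L}^2.$$
This proves (8).

On bounded subsets of $\mathbb H$, the quantity $\|y-y'\|_{\mathcal L}$ is comparable to the Euclidean norm of $y-y'$. Thus (8) implies local Lipschitz continuity. Finally,
$$-\langle x'-x,y'\rangle\le F(x')-F(x)\le-\langle x'-x,y\rangle,$$
which gives the gradient. ∎

**Lemma 9.** Let $x(s)$ be a unit-speed geodesic. Put $y=y(x(s))$, $c=-\langle x,y\rangle$ and $\phi=F(x(s))$. Let $y^\perp$ be the component of $y$ orthogonal to the fixed plane $\operatorname{span}(x,\dot x)$. For almost every $s$,
$$\frac{|y^\perp|^2}{c}\le\phi''\le c,\qquad \phi''^2+|\dot y^\perp|^2\le c\,\phi'',\qquad|\dot y|^2\le1-\frac{\phi''}c,\qquad|\dot c|\le c.$$

*Proof.* We have $\phi'=-\langle\dot x,y\rangle$. Therefore
$$y=cx-\phi'\dot x+y^\perp,\qquad c^2=1+\phi'^2+|y^\perp|^2.$$
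At a point of differentiability of $y$, put $b=\langle\dot x,\dot y\rangle$. Then $\phi''=c-b$.

Passing to the limit in (8) gives $c|\dot y|^2\le b$. This is the third claim, and it also shows $b\ge0$.

Since $\dot y\in T_y$,
$$b^2\le|\dot y|^2|\Pi_y\dot x|^2\le\frac bc(1+\phi'^2).$$
So $0\le b\le(1+\phi'^2)/c=c-|y^\perp|^2/c$, which is the first claim.

Next, (6) gives
$$b^2+|\dot y^\perp|^2=|\Pi_x\dot y|^2\le c^2|\dot y|^2\le cb.$$
Hence $|\dot y^\perp|^2\le b\phi''$, which is the second claim.

Finally, $c\dot c=\phi'\phi''+\langle y^\perp,\dot y^\perp\rangle$. By Cauchy–Schwarz and the first two claims, its absolute value is at most $c^2$. ∎

In particular, $F$ is convex and $y(\cdot)$ is 1-Lipschitz. The gradient $\nabla F=\phi'\dot x-y^\perp$ has covariant derivative of norm at most $c$.

**Lemma 10.** Equip $\prod_pT_{y_p}$ with the inner product $\mathbb E_p\langle\xi_p,\xi_p'\rangle$, and let $x=\operatorname{cen}(y)$. Then $(\nabla h)_p=-\Pi_{y_p}x$, the Hessian of $h$ is $\mathcal H$, and
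$$q(x;y)\operatorname{diag}(c_p)\preceq\mathcal H\preceq\operatorname{diag}(c_p).$$

*Proof.* Move each $y_p$ along a geodesic with velocity $\xi_p$. Then $\dot h=-\langle x,\bar\xi\rangle$ and $\dot x=\Pi_x\bar\xi/h$. Consequently
$$\ddot h=\mathbb E_pc_p|\xi_p|^2-|\Pi_x\bar\xi|^2/h.$$
This identifies the Hessian and proves the upper bound.

For a unit vector $w\in T_x$, we have $|\Pi_{y_p}w|^2=c_p^2-\sinh^2\ell_p\sin^2\theta_p(w)$. Since $h=\mathbb E_pc_p$, Cauchy–Schwarz gives
$$\langle w,\bar\xi\rangle^2\le\mathbb E_p\frac{|\Pi_{y_p}w|^2}{c_p}\cdot\mathbb E_pc_p|\xi_p|^2\le h\,(1-q(x;y))\,\mathbb E_pc_p|\xi_p|^2.$$
Maximizing over $w$ proves the lower bound. ∎

### A.2 Proof of Theorem 1

Consider one client and $0\le r\le1/4$. Lemma 9 gives
$$2c\,\phi''\ge|y^\perp|^2+|\dot y^\perp|^2,\qquad c(s)\le e^sc(0).$$
With $k(s)=\tanh(r-s)$,
$$-\frac d{ds}\big(k|y^\perp|^2\big)=(1-k^2)|y^\perp|^2-2k\langle y^\perp,\dot y^\perp\rangle\le|y^\perp|^2+|\dot y^\perp|^2.$$
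Integrating over $[0,r]$ yields
$$\phi'(r)-\phi'(0)\ge\frac{e^{-r}\tanh r}2\cdot\frac{|y^\perp(0)|^2}{c(0)}\ge\frac r3\cdot\frac{|y^\perp(0)|^2}{c(0)}.$$

Now $|y_p^\perp(0)|=\sinh\ell_p\sin\theta_p(\dot x(0))$. Averaging over clients proves (5) for $r\le1/4$, and convexity extends it to larger $r$.

If $|\nabla\Phi(x)|<m/12$, then (5) gives $\varphi'(r)>0$ on every ray for $r>3|\nabla\Phi(x)|/m$. The certificate follows by compactness of closed balls. ∎

### A.3 Proof of Theorem 2

Let $x(s)$ be a unit-speed geodesic from $x^*$, and let $z(s)$ be the centroid of the points $y_p(x(s))$. Since $\nabla\Phi(x^*)=0$, we have $z(0)=x^*$.

Put $\tilde c_p=\cosh\operatorname{dist}(z,y_p)$, so that $h=\mathbb E_p\tilde c_p$. We have $\dot z=\mathbb E_p\Pi_z\dot y_p/h$. By (6), Lemma 9 and $\sqrt{1-u}\le1-u/2$,
$$|\dot z|\le\frac{\mathbb E_p\tilde c_p|\dot y_p|}{\mathbb E_p\tilde c_p}\le1-\frac{\mathbb E_p[\tilde c_p\phi_p''/c_p]}{2\,\mathbb E_p\tilde c_p}.$$

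In particular $|\dot z|\le1$. Hence $\operatorname{dist}(z(s),x(s))\le2s$, and so $\tilde c_p\ge e^{-2s}c_p$. The centroid minimizes the average of $\cosh\operatorname{dist}$, so
$$\mathbb E_p\tilde c_p\le\mathbb E_pc_p(s)\le e^s\,\mathbb E_pc_p(0).$$
Therefore
$$|\dot z|\le1-\frac{e^{-3s}\varphi''(s)}{2\,\mathbb E_pc_p(0)}.$$

Integrate this bound up to $\min\{r,1/4\}$, and use $|\dot z|\le1$ afterwards. By (5),
$$\operatorname{dist}(z(r),x^*)\le r-\frac{e^{-3/4}}6\,q\min\{r,1/4\}\le r-\frac q{13}\min\{r,1/4\}.$$
Taking $x(r)=x^t$ proves the recursion. The objective bound follows from $\phi_p''(s)\le e^s\cosh\bar\ell$. ∎

### A.4 Proof of Theorem 3

Stars denote values at the optimum. Thus
$$y_p^*=y_p(x^*),\qquad v_p^*=\Pi_{y_p^*}x^*,\qquad\omega_p^*=\sqrt q\,c_p^*,\qquad a_p^*=v_p^*+\omega_p^*y_p^*.$$
Write $\Pi^*$ for the componentwise projection onto $\prod_pT_{y_p^*}$, and $\Omega=\operatorname{diag}(\omega_p^*)$.

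We measure ambient vectors in the Euclidean norm of a Lorentz frame with $x^*=e_0$. All constants below depend only on $P$, $q_0$ and $\bar\ell$. This is possible because the starred vectors are bounded in terms of $\bar\ell$. The server's formulas involve only sums, Lorentz products, normalizations, the largest eigenvalue of a $P\times P$ Gram matrix, and the inverse of an operator that is bounded below near the optimum. In particular, $q(\operatorname{cen}(y);y)$ is locally Lipschitz in $y$, uniformly in $d$.

After a client step, the *state* is $(y,v)$, where $v_p=\Pi_{y_p}a_p\in\partial f_p(y_p)$. Define
$$\xi=\Pi^*y,\qquad\nu=\Pi^*v-v^*,\qquad\alpha=\Omega\xi+\nu,\qquad\beta=\Omega\xi-\nu.$$
Use the norm $\|\zeta\|^2=\mathbb E_p|\zeta_p|^2/\omega_p^*$, and set $\varepsilon=\|\alpha\|+\|\beta\|$. Near the optimum, $\varepsilon$ is comparable to the ambient distance from $(y,v)$ to $(y^*,v^*)$. Assume $\varepsilon$ is small.

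**Step 1: monotonicity.** For each client, write
$$y=\sqrt{1+|\xi|^2}\,y^*+\xi,\qquad v=\lambda y^*+v^*+\nu.$$
The relation $\langle v,y\rangle=0$ gives $|\lambda|\le|v^*+\nu||\xi|$. By (7),
$$\langle\nu,\xi\rangle\ge\lambda\big(\sqrt{1+|\xi|^2}-1\big)\ge-O(\varepsilon^3).$$
Since $\|\alpha\|^2-\|\beta\|^2=4\,\mathbb E_p\langle\nu_p,\xi_p\rangle$, we get $\|\beta\|^2\le\|\alpha\|^2+O(\varepsilon^3)$. For small $\varepsilon$ this implies
$$\varepsilon\le3\|\alpha\|,\qquad\|\beta\|\le\|\alpha\|+O(\|\alpha\|^2).\tag{9}$$

**Step 2: the server.** By Lemma 10, the right side of the linear system in Algorithm 1 is $-v-\nabla h(y)$. It vanishes at the optimum, so it is $O(\varepsilon)$, and hence $\delta=O(\varepsilon)$.

The covariant derivative on $\mathbb H$ is the tangential part of the ambient derivative. Therefore
$$\Pi^*(v+\nabla h(y))=\nu+\mathcal H^*\xi+O(\varepsilon^2).$$
The coefficients $\omega$ and $\mathcal H$ differ from their starred values by $O(\varepsilon)$. Also $\delta-\Pi^*\delta=O(\varepsilon^2)$, because $\langle\delta_p,y_p^*\rangle=\langle\delta_p,y_p^*-y_p\rangle$. Thus
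$$\Pi^*\delta=-(\Omega+\mathcal H^*)^{-1}(\nu+\mathcal H^*\xi)+O(\varepsilon^2)=-\xi+(\Omega+\mathcal H^*)^{-1}\beta+O(\varepsilon^2).$$

The new message $a$ therefore satisfies $a-a^*=O(\varepsilon)$ and
$$\Pi^*a-v^*=\nu+\Omega\xi+2\Omega\Pi^*\delta+O(\varepsilon^2)=\mathcal K\beta+O(\varepsilon^2),\tag{10}$$
where $\mathcal K=2\Omega(\Omega+\mathcal H^*)^{-1}-I$.

By Lemma 10, the self-adjoint operator $N=\Omega^{-1/2}\mathcal H^*\Omega^{-1/2}$ has spectrum in $[\sqrt q,1/\sqrt q]$. Since $\Omega^{-1/2}\mathcal K\Omega^{1/2}=(I-N)(I+N)^{-1}$,
$$\|\mathcal K\beta\|\le\varrho(q)\|\beta\|.\tag{11}$$

**Step 3: the clients.** Fix a client. Choose a closed ball around $y^*$, with radius depending only on $q_0$ and $\bar\ell$, on which $-\langle a^*,\cdot\rangle\ge\omega^*/2$. On this ball, $f-\langle a^*,\cdot\rangle$ is $(\omega^*/2)$-strongly convex. It is minimized at $y^*$, because $\Pi_{y^*}a^*=v^*\in\partial f(y^*)$.

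Replacing $a^*$ by $a$ adds an $O(\varepsilon)$-Lipschitz function on the ball. A minimizer $y^+$ of the new function over the ball therefore lies within $O(\varepsilon)$ of $y^*$. In particular it is interior, and
$$\omega^+:=-\langle a,y^+\rangle=\omega^*+O(\varepsilon)>0.$$

The function $f-\langle a,\cdot\rangle$ is convex on the convex set $\{\langle a,\cdot\rangle\le0\}$ and strongly convex near $y^+$. So $y^+$ is the unique solution of the client's problem, and $v^+=a-\omega^+y^+\in\partial f(y^+)$.

The new state is thus within $O(\varepsilon)$ of the optimum. Projecting $a=v^++\omega^+y^+$ gives
$$\alpha^+=\Pi^*a-v^*+O(\varepsilon^2).\tag{12}$$

**Step 4: iteration.** Combine (9)–(12) and use $\varrho(q)\ge e^{-2\bar\ell}$. For a constant $K_1$,
$$\|\alpha^+\|\le\varrho(q)\|\alpha\|\,(1+K_1\|\alpha\|).$$
Suppose the state at time $T_0$ is close enough to the optimum, and in particular that $2K_1\|\alpha^{T_0}\|/(1-\varrho(q_0))\le\log2$. Induction then gives
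$$\|\alpha^t\|\le2\varrho(q)^{t-T_0}\|\alpha^{T_0}\|.$$
The smallness assumption persists. Indeed, each new state is within $O(\varepsilon)$ of the optimum, so (9) applies to it and bounds its error by $3\|\alpha^t\|$.

The state at time $T_0$ is given by $y_p=y_p(x^{T_0-1})$ and $v_p=\Pi_{y_p}x^{T_0-1}$. Its error is $O(r_{T_0-1})$. By Theorem 2, this is small enough once $T_0\ge K+52D/q_0$ for a suitable $K$. Finally, $\operatorname{dist}(x^t,x^*)=O(\|\alpha^t\|)$ by (9). ∎

### A.5 Proof of Theorem 4

**The instance.** Put $n=T+1$, $\kappa=1/T$ and $k=P/2$. Decompose
$$\mathbb R^{d+1}=\operatorname{span}(e_0,e_1,\dots,e_n)\oplus U_0\oplus U_1$$
orthogonally, with $\dim U_i=k-1$. Let $x^0=e_0$.

Split the clients into groups $0$ and $1$, each of size $k$. Assign to group $i$ the unit vertices $u_p$ of a regular simplex centered at the origin of $U_i$. Define unit spacelike vectors
$$z_p=\begin{cases}\sinh\ell\,e_0+\kappa e_1+\sqrt{\cosh^2\ell-\kappa^2}\,u_p&\text{in group }0,\\ \sinh\ell\,e_0+\cosh\ell\,u_p&\text{in group }1,\end{cases}$$
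and $w_j=(e_j-e_{j+1})/\sqrt2$ for $1\le j<n$.

For a client in group $i$, let $W_p$ be spanned by the orthonormal family consisting of $z_p$ and the $w_j$ with $j\equiv i\pmod2$. Let $\pi_p$ be the Lorentz-orthogonal projection onto $W_p$. Let $f_p$ be the indicator function of the totally geodesic subspace $\mathbb H\cap W_p^\perp$. Then
$$y_p(x)=\frac{x-\pi_px}{c_p},\qquad c_p=\sqrt{1+\langle\pi_px,\pi_px\rangle}.$$

**Its parameters.** At $x^0$, every update has length $\ell$ and direction $u_p+O(\kappa)$. The simplices give $\mathbb E_pu_p=0$ and $\|\mathbb E_pu_pu_p^\top\|=1/(P-2)$. Hence $|\nabla\Phi(x^0)|=O(\kappa)$, and the spread at $x^0$ is $\frac{P-3}{P-2}\tanh^2\ell+O(\kappa)$.

For large $T$, Theorem 1 gives a minimizer $x^*$ within $O(\kappa)$ of $x^0$. The maps $y_p(\cdot)$ are 1-Lipschitz, so the stated values of $\ell_p$ and $q$ follow. In particular, $x^*$ is unique.

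The symmetries of each simplex preserve $\Phi$. By uniqueness, the $U_0$ and $U_1$ components of $x^*$ vanish. Thus $c_p$ takes a common value $C_i=\cosh\ell+O(\kappa)$ on group $i$. We read the subscript of $C_i$ modulo 2.

**The last coordinate of the optimum.** Write $x_j$ for the coordinates of $x^*$. The stationarity condition $\mathbb E_py_p=(\mathbb E_pc_p)x^*$ is equivalent to
$$\lambda x^*+2\,\mathbb E_p\frac{\pi_px^*}{c_p}=0,\qquad\lambda=\sum_{i=0}^1\Big(C_i-\frac1{C_i}\Big)=\frac{2\sinh^2\ell}{\cosh\ell}+O(\kappa).$$
Define
$$J_0=\frac{\kappa(x_0\sinh\ell-\kappa x_1)}{C_0},\qquad J_j=\frac{x_j-x_{j+1}}{2C_j}\quad(1\le j<n),\qquad J_n=0.$$
Coordinates $1,\dots,n$ of the stationarity condition read
$$J_{j-1}=J_j+\lambda x_j\qquad(1\le j\le n).$$
By definition, $x_{j-1}=x_j+2C_{j-1}J_{j-1}$ for $2\le j\le n$.

These backward recurrences have positive coefficients, so $J_0$ is a positive multiple of $x_n$. Since $J_0=\kappa\tanh\ell+O(\kappa^2)>0$, we have $x_n>0$. It follows that $x_1,\dots,x_n$ and all the $J_j$ are nonnegative.

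Let $C=\max\{C_0,C_1\}$, and let $\Lambda>1$ solve $\Lambda+\Lambda^{-1}=2+2C\lambda$. The right side equals $2\cosh2\ell+O(\kappa)$, so $\Lambda=e^{2\ell}(1+O(\kappa))$. We claim that
$$x_j\le\Lambda^{n-j}x_n\quad(1\le j\le n),\qquad 2CJ_j\le(1-\Lambda^{-1})\Lambda^{n-j}x_n\quad(0\le j\le n).$$
Both bounds hold at $j=n$. If they hold at $j$, then
$$2CJ_{j-1}\le(1-\Lambda^{-1}+2C\lambda)\Lambda^{n-j}x_n=(\Lambda-1)\Lambda^{n-j}x_n,$$
and for $j\ge2$ this gives $x_{j-1}\le\Lambda^{n-j+1}x_n$. The claim follows by backward induction. Taking $j=0$,
$$x_n\ge2CJ_0\Lambda^{-n}=\Omega(T^{-1}e^{-2\ell T}).\tag{13}$$

**One coordinate per round.** Let $E_t=\operatorname{span}(e_0,\dots,e_t)\oplus U_0\oplus U_1$. For each client and each $t<T$, at least one of $E_t$ and $E_{t+1}$ is invariant under $\pi_p$:

- For $t\ge1$, the space $E_t$ is invariant unless $w_t\in W_p$. In that case $w_{t+1}\notin W_p$, and $E_{t+1}$ is invariant.
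- For $t=0$, the space $E_0$ is invariant for group 1, and $E_1$ is invariant for group 0.

At a feasible point $y$, we have $\partial f_p(y)=W_p$, so the least-norm subgradient is zero. If $a=v+\omega y$ with $v\in\partial f_p(y)$, then $v=\pi_pa$ and $y=(a-\pi_pa)/\omega$. No local operation can therefore leave a $\pi_p$-invariant subspace.

By induction, every vector known after $t$ rounds lies in $E_t$. The output after $T=n-1$ rounds has $n$-th coordinate zero. Its distance from $x^*$ is at least $\operatorname{arsinh}x_n$, and (13) completes the proof. ∎

### A.6 Proofs of Corollary 5 and Proposition 6

*Corollary 5.* The upper bound is Theorem 3, whose constants are uniform over the class. For the lower bound, choose $\ell$ with
$$\frac{P-2}{P-3}\,q_0<\tanh^2\ell<\tanh^2\bar\ell.$$
For large $T$, the instances of Theorem 4 belong to the class. Hence $\liminf\mathcal E_T^{1/T}\ge e^{-2\ell}=\varrho(\tanh^2\ell)$. Let $\tanh^2\ell$ decrease to its lower limit. ∎

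*Proposition 6.* Use the vectors $u_p$ and $w_j$ above, without the coordinate $e_0$. Take $n=2T$ and $b=n^{-1/2}$. For a client in group $i$, let $f_p$ be the indicator of the affine space defined by
$$\langle u_p,y\rangle=\ell,\qquad\langle w_j,y\rangle=0\ \ (j\equiv i\bmod 2),\qquad\text{and }y_1=b\text{ if }i=0.$$
Then
$$\Phi(x)=\frac{\ell^2}2+\frac12\mathbb E_p\langle u_p,x\rangle^2+\frac14(x_1-b)^2+\frac18\sum_{j<n}(x_j-x_{j+1})^2.$$
The unique minimizer is $x^*=b\sum_{j=1}^ne_j$, and its updates are $\ell u_p$.

A local operation projects a known vector onto the client's affine space. As in A.5, each round therefore reveals at most one new chain coordinate, and the output has $x_j=0$ for $j>T$. This gives $|x-x^*|^2\ge Tb^2=1/2$.

Apply Cauchy–Schwarz to the $T+1$ increments leading from $b$ to $x_{T+1}=0$. It gives
$$\Phi(x)-\Phi(x^*)\ge\frac{b^2}{8(T+1)}=\frac1{16T(T+1)}.\qquad∎$$

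### A.7 Proof of Corollary 7

Let $B$ be the ball of radius $D$ around $x^0$. Let $\hat g$ be the average of $\nabla F_p(x^t)=-\Pi_{x^t}y_p(x^t)$ over the sampled clients. Set
$$x^{t+1}=\operatorname{Proj}_B\exp_{x^t}(-\eta_t\hat g).$$
Then $r_t=\operatorname{dist}(x^t,x^*)\le2D$. The comparison inequality of Zhang and Sra [25, Corollary 8] states that, with $\zeta=2D\coth2D$,
$$r_{t+1}^2\le r_t^2+2\eta_t\langle\hat g,\log_{x^t}x^*\rangle+\zeta\eta_t^2|\hat g|^2.$$

Apply (5) at $x^*$ and use $m\ge q_0$. This gives
$$\langle\nabla\Phi(x^t),\log_{x^t}x^*\rangle\le-\mu r_t^2,\qquad\mu=\frac{q_0}{24D}.$$
Put $M=e^{2D}\cosh\bar\ell$. Lemma 9 gives $|\nabla\Phi(x^t)|\le Mr_t$ and $|\nabla F_p(x^t)|\le\sinh\bar\ell+Mr_t$. Hence
$$\mathbb E[|\hat g|^2\mid x^t]\le3M^2r_t^2+\frac{2\sinh^2\bar\ell}S.$$

Choose $\eta_t=2/(\mu(t+t_0))$ with $t_0=6\zeta M^2/\mu^2\ge2$. Then
$$\mathbb Er_{t+1}^2\le\Big(1-\frac2{t+t_0}\Big)\mathbb Er_t^2+\frac{8\zeta\sinh^2\bar\ell}{\mu^2S(t+t_0)^2}.$$
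Multiply by $(t+t_0)(t+t_0-1)$ and sum over $t<T$ to obtain
$$\mathbb Er_T^2\le\frac{t_0^2D^2}{T^2}+\frac{8\zeta\sinh^2\bar\ell}{\mu^2ST}.$$
Finally, $\Phi(x^T)-\Phi(x^*)\le Mr_T^2/2$ by Lemma 9. ∎
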